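# Fast Rates in Probability without Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Erven, Grünwald, Mehta, Reid and Williamson showed that stochastic mixability gives fast rates in expectation, and that the central condition gives them in probability if the loss is bounded. We show that stochastic mixability alone gives fast rates in probability, with no assumption on the range, tails or smoothness of the loss. For $N$ hypotheses, the excess risk is of order $\log N\,\log(1/\delta)/(\eta n)$. For stochastically exp-concave problems in dimension $d$, it is of order $(d+\log(d+1)\log(1/\delta))/(\eta n)$. Both rates are optimal. For log loss, they settle the misspecified aggregation problems left open by Compton, Lugosi, Mourtada, Qian and Zhivotovskiy. We also prove that the central condition and stochastic mixability are equivalent whenever the set of distributions is convex and the loss has compact sublevel sets. In that case the central condition gives fast rates in probability for a proper learner, even with unbounded losses.

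**Keywords:** fast rates, stochastic mixability, central condition, exp-concavity, aggregation, unbounded losses

## 1. Introduction

Two traditions explain when a learner can beat the rate $1/\sqrt n$. Statistical learning theory uses margin and variance conditions, and sequential prediction uses the mixability of Vovk (1998). Van Erven, Grünwald, Mehta, Reid and Williamson (2015), henceforth VGMRW, joined them by introducing the *central condition* and *stochastic mixability* and proving the two equivalent under regularity assumptions.

Their rate guarantees involve a trade-off. For $N$ hypotheses, $\eta$-stochastic mixability gives excess risk $\log N/(\eta n)$ for arbitrary losses, but only in expectation (their Proposition 4.5 and Example 4.13). The $\eta$-central condition gives, with probability $1-\delta$, excess risk at most

$$\frac{5\max\{V,1/\eta\}\,(\log N+\log(1/\delta))}{n},\tag{1}$$

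but only for losses in $[0,V]$ (their Theorem 7.6). The parametric version, their Theorem 7.7, has an additional factor $\log n$. Markov's inequality does not bridge the gap, because the excess risk of an improper learner can be negative (Audibert, 2007).

Later work narrowed the gap. Grünwald and Mehta (2020) replaced boundedness by a witness condition, which still restricts the tails of the excess loss. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) obtained, for exp-concave losses, a bound in which $V$ multiplies only $\log(1/\delta)$. They handle log loss by smoothing, at the cost of a factor $\log n$. For bounded Lipschitz exp-concave losses in dimension $d$, Mehta (2017) proved the rates $(d\log n+\log(1/\delta))/n$ and $d\log(1/\delta)/n$. Puchkin and Zhivotovskiy (2023) reached $(d+\log(1/\delta))/n$ under a curvature assumption that implies boundedness.

The closest work is by Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026). For log loss and $N$ arbitrary densities, they found the optimal rates in probability for model aggregation and convex aggregation, provided that the model is *well-specified*. Their bounds under misspecification carry extra logarithmic factors, and their Section 7 leaves the optimal rates open.

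### 1.1 What Is New? The Main Results

- **Finite models (Theorem 3.1).** Under $\eta$-stochastic mixability, we obtain excess risk at most $(38\log N+22)\log(2/\delta)/(\eta n)$ with probability $1-\delta$. The theorem also covers infinite models with a prior. *Interest:* the range $V$ in (1) has disappeared, and no tail condition or factor $\log n$ replaces it. The rate is optimal.

- **Parametric models (Theorem 4.1).** Under $\eta$-stochastic exp-concavity in dimension $d$, a proper learner has excess risk of order $(d+\log(d+1)\log(1/\delta))/(\eta n)$. *Interest:* this rate is optimal too, and the individual losses need not be bounded, continuous or convex. The two theorems answer the question of Compton et al. (Corollary 4.4).

- **Equivalence of the conditions (Theorem 5.1).** For a convex set of distributions and a loss with compact sublevel sets, the central condition is equivalent to stochastic mixability, with the same $\eta$ and no slack. *Interest:* VGMRW ask whether the assumptions of their Theorem 4.17 can be relaxed. We need no tightness, uniform integrability, topology on the outcomes, or convexity of the model.

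Our estimators differ from the empirical risk minimizer to which (1) applies. Under the central condition alone, no proper estimator can avoid $V$ (Example 5.3).

## 2. Setting and Overview of Results

### 2.1 Decision Problems and the Four Conditions

A decision problem $(\ell,\mathcal P,\mathcal F,\mathcal F_{\rm d})$ consists of a loss, a set of distributions on $\mathcal Z$, a model and a decision set. The loss $\ell_f(z)$ is jointly measurable, with values in $[-B,\infty]$. The finite constant $B$ enters none of our bounds. The risk is $R(P,f)=\mathbf E_{Z\sim P}\,\ell_f(Z)$, and for each $P\in\mathcal P$ some $f\in\mathcal F$ has finite risk. We observe $n=2m$ independent draws from $P$, discarding one draw if the sample size is odd. An estimator is *proper* if it takes values in $\mathcal F$.

Fix $\eta>0$. For a distribution $\Pi$ on $\mathcal F$, define the pseudoprobabilities and the *mix risk* by

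$$p_f=e^{-\eta\ell_f},\qquad p_\Pi=\mathbf E_{f\sim\Pi}\,p_f,\qquad M(P,\Pi)=-\tfrac1\eta\,\mathbf E_P\log p_\Pi .$$

The mix risk is convex in $\Pi$, and it is at most $R(P,\Pi):=\mathbf E_{f\sim\Pi}R(P,f)$. We omit $P$ from the notation when it is fixed.

**Definition 2.1 (VGMRW).**

1. The *$\eta$-central condition* holds if each $P\in\mathcal P$ has an $f^*\in\mathcal F$ of finite risk with $\mathbf E_P[p_f/p_{f^*}]\le1$ for all $f\in\mathcal F$.
2. The *$\eta$-pseudoprobability convexity (PPC) condition* holds if each $P\in\mathcal P$ has an $f^*\in\mathcal F$ with $R(P,f^*)\le M(P,\Pi)$ for all $\Pi$.
3. The problem is *$\eta$-stochastically mixable up to $\varepsilon$* if each $\Pi$ has a $\psi(\Pi)\in\mathcal F_{\rm d}$ with $R(P,\psi(\Pi))\le M(P,\Pi)+\varepsilon$ for all $P\in\mathcal P$. When $\varepsilon$ is not mentioned, it is zero. The problem is *$\eta$-stochastically exp-concave* if $\psi(\Pi)$ can be taken to be the mean of $\Pi$.
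4. The *$\eta$-predictor condition* holds if each $\Pi$ has a $\psi(\Pi)\in\mathcal F_{\rm d}$ with $\mathbf E_P[p_\Pi/p_{\psi(\Pi)}]\le1$ for all $P\in\mathcal P$. Here $0/0=0$.

Stochastic exp-concavity goes back to Juditsky, Rigollet and Tsybakov (2008).

For $x\ge0$ and $0<\gamma\le 1/2$, put

$$G_\gamma(x)=\frac1\gamma\log(1-\gamma+\gamma x),\qquad \phi(x)=\frac{4(x-1)}{x+3},\qquad\phi(\infty)=4 .$$

By concavity of the logarithm, $G_\gamma(x)$ increases to $x-1$ as $\gamma\downarrow0$. We also have $-4/3\le\phi(x)\le\min\{4,x-1\}$, and $q\mapsto\phi(p/q)$ is convex for $p>0$.

**Fact 2.2 (VGMRW, Theorem 3.10).** *The $\eta$-PPC condition implies the $\eta$-central condition, with the same $f^*$.*

Indeed, the PPC condition at $\Pi=(1-\gamma)\delta_{f^*}+\gamma\delta_f$ says that $\mathbf E_PG_\gamma(p_f/p_{f^*})\le0$, and monotone convergence applies as $\gamma\downarrow0$.

### 2.2 Main Concept: Anchors

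Fix $P$. A *comparator* is a distribution $\rho$ on $\mathcal F$ with $R(\rho)<\infty$. It may depend on $P$ but not on the sample. For a comparator, $\log p_f(z)$ is $\rho\otimes P$-integrable. Thus, outside a $P$-null set of outcomes, $\log p_f(z)$ is $\rho$-integrable and $p_\Pi(z)>0$ for every $\Pi\gg\rho$. We ignore this null set throughout.

**Definition 2.3 (Anchor).** A distribution $A\gg\rho$ is an *anchor of depth $L\ge0$* for $\rho$ if $\mathbf E_{f\sim\rho}\log(p_f(z)/p_A(z))\le L$ for $P$-almost all $z$. Its *clipped excess risk* is

$$\mathcal E(A)=\mathbf E_P\,\mathbf E_{f\sim\rho}\,\phi(p_f/p_A).$$

The functional $\mathcal E$ is bounded and convex. The Donsker–Varadhan inequality

$$\mathbf E_\nu\,\xi\le \mathrm{KL}(\nu\|\pi)+\log\mathbf E_\pi e^{\xi}\tag{2}$$

shows that $L=\mathrm{KL}(\rho\|A)$ is always a valid depth. For losses in $[0,V]$, so is $L=\eta V$.

### 2.3 Plan of the Paper

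Lemma 3.3 converts the clipped excess risk of an anchor into a bound on the true excess mix risk, at a price of order $(L+1)\log(1/\delta)/n$. Both rate theorems use half of the sample to find an anchor and the other half for this conversion. In Section 3 the depth may be arbitrarily large, but a deep anchor has a correspondingly *negative* clipped excess risk, and the two effects cancel. In Section 4, convex geometry supplies an anchor of depth $\log(d+2)$. Section 5 proves the equivalence theorem. Four scalar inequalities are collected in Appendix A.

Compton et al. (2026) also mix in a preliminary estimate to control likelihood ratios. Their first stage localizes around the true density in Hellinger distance, which uses well-specification.

## 3. Stochastic Mixability Implies Fast Rates in Probability

### 3.1 The Estimator

*Soft-Bayes* with prior $\pi$ and rate $\gamma$ starts from $\pi_1=\pi$ and updates

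$$\pi_{t+1}(df)=\Bigl(1-\gamma+\gamma\,\frac{p_f(Z_t)}{p_{\pi_t}(Z_t)}\Bigr)\pi_t(df),$$

with no update if the denominator vanishes. It is due to Orseau, Lattimore and Legg (2017), building on Cesa-Bianchi, Mansour and Stoltz (2007). Given $\delta\in(0,1)$, our estimator has three steps.

1. Run Soft-Bayes from $\pi$ on the first $m$ observations, with $\gamma=1/(8\log(2/\delta))$. Average the iterates with *decreasing* weights:
$$A=\frac2{m+1}\sum_{t=1}^mW_t\pi_t,\qquad W_t=\frac{m+1-t}{m}.\tag{3}$$
2. Restart from $\pi$ on the other $m$ observations, with rate $1/4$. Let $\bar\pi$ be the uniform average of the first $m$ iterates.
3. Output $\hat\Pi=(A+\bar\pi)/2$.

For $N$ hypotheses, this takes $O(nN)$ operations.

**Theorem 3.1.** *For every $P$, every prior $\pi$ and every comparator $\rho$, with probability at least $1-\delta$,*

$$M(P,\hat\Pi)\le R(P,\rho)+\frac{\bigl(38\,\mathrm{KL}(\rho\|\pi)+22\bigr)\log(2/\delta)}{\eta n}.\tag{4}$$

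*In particular, let the problem be $\eta$-stochastically mixable up to $\varepsilon$, let $|\mathcal F|=N$, and let $\pi$ be uniform. Then for every $P\in\mathcal P$, with probability at least $1-\delta$,*

$$R(P,\psi(\hat\Pi))\le\min_{f\in\mathcal F}R(P,f)+\frac{(38\log N+22)\log(2/\delta)}{\eta n}+\varepsilon .$$

Inequality (4) requires none of the four conditions. Because of the slack $\varepsilon$, the theorem also turns the intermediate rates of VGMRW under $v$-stochastic mixability, where $\eta=v(\varepsilon)$, into rates in probability.

### 3.2 From Clipped Risk to Mix Risk

We begin with a standard exponential supermartingale bound (compare Zhang, 2006).

**Lemma 3.2.** *Let $X_t,Y_t$ be real functions on $\mathcal Z$ that are determined by $Z_1,\dots,Z_{t-1}$, with $X_t$ integrable under $P$. Suppose that $e^{-\lambda Y_t}\le1-\lambda X_t$ for a constant $\lambda>0$. For constants $W_t\in[0,1]$ and $u>0$, with probability at least $1-e^{-u}$,*

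$$\sum_{t=1}^mW_t\,\mathbf E_PX_t\le\sum_{t=1}^mW_tY_t(Z_t)+\frac u\lambda .$$

**Proof.** By Jensen's inequality, $\mathbf E_Pe^{-\lambda W_tY_t}\le(1-\lambda\mathbf E_PX_t)^{W_t}\le e^{-\lambda W_t\mathbf E_PX_t}$. Hence $\exp\bigl(\lambda\sum_tW_t(\mathbf E_PX_t-Y_t(Z_t))\bigr)$ has expectation at most one. Apply Markov's inequality. ∎

Consider a run of Soft-Bayes with rate $\gamma$ and a comparator with $K:=\mathrm{KL}(\rho\|\pi)<\infty$. Set

$$K_t=\mathrm{KL}(\rho\|\pi_t),\qquad Y_t(z)=\mathbf E_{f\sim\rho}\,G_\gamma\bigl(p_f(z)/p_{\pi_t}(z)\bigr).$$

These quantities are finite, and the update rule gives

$$\gamma\,Y_t(Z_t)=K_t-K_{t+1}.\tag{5}$$

The next lemma pays for the martingale fluctuations with the curvature of $G_\gamma$. This principle comes from Wintenberger (2017) and van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023). For log loss, the shifted exponential weights of the latter are Soft-Bayes with $\gamma=1/2$.

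**Lemma 3.3 (Anchor Lemma).** *Let $A$ be a fixed anchor of depth $L$ for $\rho$. Let $\bar\pi=\frac1m\sum_{t\le m}\pi_t$ come from Soft-Bayes with prior $\pi$ and rate $1/4$. With probability at least $1-e^{-u}$,*

$$\eta\Bigl(M\bigl(\tfrac{A+\bar\pi}2\bigr)-R(\rho)\Bigr)\le\frac12\mathcal E(A)+\frac{2K+(7+2L)u}{m}.$$

**Proof.** Define the $P$-integrable function

$$X_t=\mathbf E_{f\sim\rho}\Bigl[2\log\frac{2p_f}{p_A+p_{\pi_t}}-\phi(p_f/p_A)\Bigr].$$

Dropping $p_{\pi_t}$ and using the depth of $A$ gives $X_t\le2\log2+2L+4/3\le2L+3$. Lemma A.1(a) gives a second bound, $X_t\le\mathbf E_{f\sim\rho}G_{1/2}(p_f/p_{\pi_t})$.

The function $\Phi(x)=4\log\frac{1+e^{x/2}}2$ is convex and increasing, and $G_{1/4}=\Phi\circ G_{1/2}$. By Jensen's inequality and the second bound, $Y_t\ge\Phi(X_t)$. By the first bound and Lemma A.1(b), we then have $e^{-\lambda Y_t}\le1-\lambda X_t$ for $\lambda=1/(14+4L)$.

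Apply Lemma 3.2 with unit weights, and sum (5) over $t$. With probability at least $1-e^{-u}$,

$$\sum_{t=1}^m\mathbf E_PX_t\le4K+(14+4L)u .$$

Finally, $\mathbf E_PX_t=2\eta\bigl(M(\frac{A+\pi_t}2)-R(\rho)\bigr)-\mathcal E(A)$. Divide by $2m$ and use the convexity of $M$. ∎

### 3.3 Deep Anchors Have Negative Clipped Risk

**Lemma 3.4.** *Let $A$ be the average (3) for Soft-Bayes with rate $\gamma\le1/4$. With probability at least $1-e^{-u}$,*

$$\frac12\mathcal E(A)\le\frac1{m+1}\Bigl(\frac{2K-\frac12\mathrm{KL}(\rho\|A)}{\gamma}+4u\Bigr).$$

**Proof.** Put $X_t=\mathbf E_{f\sim\rho}\,\phi(p_f/p_{\pi_t})$. We have $G_\gamma\ge G_{1/4}$ and $e^{-G_{1/4}(x)/4}=4/(3+x)=1-\phi(x)/4$. Jensen's inequality therefore gives $e^{-Y_t/4}\le1-X_t/4$. By the convexity of $\mathcal E$, Lemma 3.2 and (5), with probability at least $1-e^{-u}$,

$$\frac{m+1}2\,\mathcal E(A)\le\sum_{t=1}^mW_t\,\mathcal E(\pi_t)\le\frac1\gamma\sum_{t=1}^mW_t(K_t-K_{t+1})+4u .$$

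Because the weights decrease, summation by parts leaves a negative term:

$$\sum_{t=1}^mW_t(K_t-K_{t+1})=K-\frac1m\sum_{t=2}^{m+1}K_t\le2K-\frac1m\sum_{t=1}^mK_t .$$

It remains to note that $\mathrm{KL}(\rho\|A)\le\frac2{m+1}\sum_{t\le m}W_tK_t\le\frac2m\sum_{t\le m}K_t$, by convexity. ∎

**Proof of Theorem 3.1.** We may assume $K<\infty$. Put $u=\log(2/\delta)$ and $L=\mathrm{KL}(\rho\|A)$. The first run has $\gamma=1/(8u)\le1/4$. Since $m\le m+1\le2m$, Lemma 3.4 gives, with probability at least $1-\delta/2$,

$$\frac12\mathcal E(A)\le\frac{16Ku+4u-2Lu}{m}.$$

Conditionally on the first half of the sample, $A$ and $L$ are fixed. So the bound of Lemma 3.3 holds on the second half with probability at least $1-\delta/2$. When we combine the two bounds, the terms in $L$ cancel:

$$\eta\bigl(M(\hat\Pi)-R(\rho)\bigr)\le\frac{16Ku+2K+11u}m\le\frac{(19K+11)u}m .$$

The last step uses $3u\ge3\log2>2$. This proves (4). For the second claim, let $\rho$ be the point mass at a risk minimizer and apply Definition 2.1(3). ∎

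**Example 3.5 (Bounded Losses).** For losses in $[0,V]$, we may instead use rate $1/4$ in both runs and take $L=\eta V$. The two lemmas then give the remainder $\bigl(20K+(22+4\eta V)\log(2/\delta)\bigr)/(\eta n)$, of the order found by van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023). For $N\ge2$ and $\delta\le1/2$, the better of the two tunings thus has excess risk of order

$$\frac{\log N+\min\{1+\eta V,\ \log N\}\log(1/\delta)}{\eta n}$$

under stochastic mixability. Up to a universal constant this is never worse than (1), and it stays bounded as $V\to\infty$.

**Example 3.6 (The Product of Logarithms Is Necessary).** This lower bound is known (Mourtada, 2025; van der Hoeven, Olkhovskaya and van Erven, 2025). We include a short proof. Let $\mathcal Z=\{0,\dots,N\}$, suppose $\alpha:=\log(1/\delta)/(2n)\le1/2$, and let $P_j=(1-\alpha)\delta_0+\alpha\delta_j$. Take $\mathcal F=\mathcal P=\{P_1,\dots,P_N\}$ with log loss, which is $1$-mixable when any distribution may be output.

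Let $q$ be the output of an estimator on the all-zero sample. Some $j\ge1$ has $q(j)\le(1-q(0))/N$, and then

$$\mathrm{KL}(P_j\|q)\ge(1-\alpha)\log\frac{1-\alpha}{q(0)}+\alpha\log\frac{\alpha N}{1-q(0)}\ge\alpha\log N=\frac{\log N\,\log(1/\delta)}{2n}.$$

Under $P_j$, this sample has probability $(1-\alpha)^n>e^{-2\alpha n}=\delta$. Dividing the loss by $\eta$ gives the lower bound for general $\eta$.

## 4. Stochastic Exp-Concavity Implies Optimal Parametric Rates

In dimension $d$, a direct use of (4) with a uniform prior gives a rate of order $d\log n\,\log(1/\delta)/(\eta n)$. We now remove the factor $\log n$ and reduce the coefficient of $\log(1/\delta)$ to order $\log(d+1)$.

**Theorem 4.1.** *Let $\mathcal F\subset\mathbb R^d$ be a bounded convex Borel set with nonempty interior. Suppose that $(\ell,\mathcal P,\mathcal F,\mathcal F)$ is $\eta$-stochastically exp-concave and that each $P\in\mathcal P$ has a risk minimizer $f^*\in\mathcal F$.*

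*(a) For every $\delta\in(0,1)$ there is a proper estimator $\hat f$ such that, for every $P\in\mathcal P$, with probability at least $1-\delta$,*

$$R(P,\hat f)-R(P,f^*)\le\frac{1822\,d+(452+4L)\log(3/\delta)}{\eta n},\qquad L=\log(d+2).$$

*If the losses lie in $[0,V]$, the same estimator also satisfies this bound with $L=\eta V$.*

*(b) There is a proper estimator whose expected excess risk is at most $Cd/(\eta n)$ for every $P\in\mathcal P$, where $C$ is a universal constant.*

We have not optimized the constants. In this section, integrals are over $\mathcal F$ with respect to Lebesgue measure, and we identify densities with their distributions.

### 4.1 The Estimator

From the first half of the sample, form the pairwise comparisons

$$T(f,g)=\prod_{i=1}^m\frac{\sqrt{p_f(Z_i)}+3\sqrt{p_g(Z_i)}}{3\sqrt{p_f(Z_i)}+\sqrt{p_g(Z_i)}},$$

where a factor $0/0$ is read as $1$. Every factor lies in $[1/3,3]$, and $T(f,g)T(g,f)=1$. Define

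$$h(f)=\Bigl(\int T(f,g)\,dg\Bigr)^{-1},\qquad H=\int h,\qquad\hat\pi=h/H .$$

This form of posterior, and the localization argument of Lemma 4.3, follow Audibert and Catoni (2010). Comparing through a bounded function of root-likelihood ratios follows Baraud and Birgé (2020).

For $u>0$, put $c_u=d\log64+u$ and

$$C_u=\{\operatorname{mean}(\nu):\mathrm{KL}(\nu\|\hat\pi)\le c_u\}\subseteq\mathcal F .$$

This set is convex. It has nonempty interior, because small exponential tilts of $\hat\pi$ move the mean in every direction. Let $a_u$ be its centroid. The centroid is measurable in the data, since the support function of $C_u$ is $v\mapsto\inf_{\tau>0}\tau^{-1}\bigl(c_u+\log\mathbf E_{f\sim\hat\pi}e^{\tau\langle v,f\rangle}\bigr)$.

On the second half, run Soft-Bayes with prior $\hat\pi$ and rate $1/4$, and let $\bar\pi$ be the uniform average as before. The estimator for part (a) is

$$\hat f=\tfrac12a_u+\tfrac12\operatorname{mean}(\bar\pi),\qquad u=\log(3/\delta).\tag{6}$$

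### 4.2 Localization

Fix $P\in\mathcal P$ and write

$$r(f)=\eta\bigl(R(f)-R(f^*)\bigr),\qquad s_f=\sqrt{p_f/p_{f^*}},\qquad D(f)=1-\mathbf E_Ps_f .$$

For every $\Pi$ we have $R(f^*)\le R(\operatorname{mean}(\Pi))\le M(\Pi)\le R(\Pi)$. Hence $r$ is convex, and Fact 2.2 gives $\mathbf E_Ps_f^2\le1$. Together with $1-s\le-\log s$, this yields

$$\mathbf E_P(1-s_f)^2\le2D(f)\le r(f).\tag{7}$$

**Lemma 4.2.** *Let $J=\int e^{-4mr}$. Then $\int e^{-mD/4}\le64^dJ$, so $J>0$. The density $\rho=e^{-4mr}/J$ satisfies $\mathbf E_\rho\,r\le d\log2/(2m)$.*

**Proof.** For $s\ge0$,

$$\log\frac2{1+s^2}\le\frac{1-s^2}{1+s^2}=1-s+\frac{s(1-s)^2}{1+s^2}\le1-s+\tfrac12(1-s)^2 .$$

Stochastic exp-concavity at $\frac12(\delta_f+\delta_{f^*})$ and (7) therefore give $r(\frac{f+f^*}2)\le2D(f)$. By convexity, $r\bigl(f^*+\frac{f-f^*}{64}\bigr)\le D(f)/16$. This contraction maps $\mathcal F$ into itself and has Jacobian $64^{-d}$, which proves the first claim.

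Likewise, $r(\frac{f+f^*}2)\le r(f)/2$ gives $\int e^{-2mr}\le2^dJ$, that is, $\mathbf E_\rho e^{2mr}\le2^d$. Jensen's inequality gives the second claim. ∎

Similar volume comparisons appear in Audibert and Catoni (2010) and Compton et al. (2026). From here on, $\rho$ is the comparator of Lemma 4.2.

**Lemma 4.3.** *With probability at least $1-2e^{-u}$,*

$$\mathrm{KL}(\rho\|\hat\pi)\le c_u\qquad\text{and}\qquad\log\mathbf E_{\hat\pi}\,e^{mD/4}\le2c_u .$$

**Proof.** By Lemma A.1(c) and (7), each factor of $T(f,g)$ has expectation at most $1+\frac12(D(f)-D(g))+6D(f)$. Hence

$$\mathbf E\,T(f,g)\le e^{7mD(f)-mD(g)/2}.$$

By (7), $\rho(f)e^{7mD(f)}\le1/J$ and $D\ge0$. Tonelli's theorem and Lemma 4.2 now give

$$\mathbf E\int\frac{\rho^2}h=\iint\rho(f)^2\,\mathbf E\,T(f,g)\,df\,dg\le\frac1J\int e^{-mD/2}\le64^d .$$

By the Cauchy–Schwarz inequality, $1=(\int\rho)^2\le\int T(f,g)\,dg\int\rho(g)^2T(g,f)\,dg$. Thus $h(f)\le\int\rho(g)^2T(g,f)\,dg$, and so $\mathbf E\,h(f)\le e^{-mD(f)/2}/J$. It follows that

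$$\mathbf E\int he^{mD/4}\le\frac1J\int e^{-mD/4}\le64^d .$$

By Markov's inequality, both $\int\rho^2/h$ and $\int he^{mD/4}$ are at most $e^{c_u}$ with probability at least $1-2e^{-u}$.

Next, $H\le1$, because the arithmetic–geometric mean inequality gives

$$H^2=\iint h(f)h(g)\,df\,dg\le\tfrac12\iint\bigl(h(f)^2T(f,g)+h(g)^2T(g,f)\bigr)\,df\,dg=H .$$

On the event above, Jensen's inequality gives

$$\mathrm{KL}(\rho\|\hat\pi)+\log(1/H)=\mathbf E_\rho\log(\rho/h)\le c_u .$$

Both terms on the left are nonnegative, so each is at most $c_u$. The bound on the first term is the first claim. The bound on the second gives $\log\mathbf E_{\hat\pi}e^{mD/4}\le c_u+\log(1/H)\le2c_u$. ∎

### 4.3 The Centroid Is the Mean of a Shallow Anchor

We use the classical Minkowski–Radon theorem (see Bonnesen and Fenchel, 1934): if $a$ is the centroid of a convex body $Q\subset\mathbb R^d$, then $a+(a-x)/d\in Q$ for every $x\in Q$.

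**Proof of Theorem 4.1.** (a) Condition on a first half for which the conclusions of Lemma 4.3 hold. Then $x=\operatorname{mean}(\rho)$ lies in $C_u$. The point $a_u$ is interior to $C_u$, and $a_u+(a_u-x)/d$ lies in its closure. Hence $y=a_u+(a_u-x)/(d+1)$ lies in $C_u$. Choose $\nu$ with mean $y$ and $\mathrm{KL}(\nu\|\hat\pi)\le c_u$, and set

$$A=\frac1{d+2}\,\rho+\frac{d+1}{d+2}\,\nu .\tag{8}$$

Then $\operatorname{mean}(A)=a_u$, $\mathrm{KL}(A\|\hat\pi)\le c_u$ and $\mathrm{KL}(\rho\|A)\le\log(d+2)$. The anchor $A$ depends on the unknown $P$, but the estimator uses only its mean. Indeed, $\hat f$ is the mean of $(A+\bar\pi)/2$, so $R(\hat f)\le M(\frac{A+\bar\pi}2)$.

By (2) and Lemma 4.3, $\mathbf E_AD\le12c_u/m$. Convexity, Lemma A.1(d) and (7) then give

$$\frac12\mathcal E(A)\le\frac12\,\mathbf E_{f\sim\rho}\mathbf E_{g\sim A}\mathbf E_P\,\phi(s_f^2/s_g^2)\le15\,\mathbf E_\rho D+18\,\mathbf E_AD\le\frac{15}2\,\mathbf E_\rho r+\frac{216\,c_u}m .$$

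Apply Lemma 3.3 to the second half, with prior $\hat\pi$ and $K\le c_u$. Except with conditional probability $e^{-u}$,

$$r(\hat f)\le\frac{17}2\,\mathbf E_\rho r+\frac{218\,c_u+(7+2L)u}m\le\frac{219\,c_u+(7+2L)u}m\le\frac{911\,d+(226+2L)u}m,\tag{9}$$

where the middle step uses Lemma 4.2. Here $L$ is any valid depth of $A$, so we may take $L=\log(d+2)$, or $L=\eta V$ for bounded losses. The total failure probability is at most $3e^{-u}=\delta$.

(b) Let $w_j=4/(j(j+1)(j+2))$ for $j\ge1$, so that $\sum_jw_j=1$ and $\sum_jjw_j=2$. In (6), replace $a_u$ by $\sum_jw_ja_j$. The resulting estimator does not depend on $\delta$.

Fix an integer $u\ge2$ and work on the event of Lemma 4.3. For each $j$, choose $A_j$ with mean $a_j$ and $\mathrm{KL}(A_j\|\hat\pi)\le c_j$, using (8) for $j=u$. Then $A=\sum_jw_jA_j$ satisfies

$$\mathrm{KL}(A\|\hat\pi)\le d\log64+2\le c_u,\qquad A\ge\frac{w_u}{d+2}\,\rho\ge\frac{\rho}{u^3(d+2)} .$$

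So (9) holds with $L=\log(d+2)+3\log u$, with probability at least $1-3e^{-u}$. Summing these tail bounds over $u$ gives $\mathbf E\,r(\hat f)\le Cd/n$. ∎

### 4.4 Special Case: Misspecified Density Estimation

**Corollary 4.4.** *Let $q_1,\dots,q_N$ be arbitrary probability densities, with $N\ge2$, and let $\delta\le1/2$. There are estimators $\hat q$ and $\tilde q$, taking values in their convex hull, such that for every distribution $P$ each of the following holds with probability at least $1-\delta$:*

$$\mathrm{KL}(P\|\hat q)\le\min_j\mathrm{KL}(P\|q_j)+C\,\frac{\log N\,\log(1/\delta)}n,$$

$$\mathrm{KL}(P\|\tilde q)\le\min_{q\in\operatorname{co}\{q_1,\dots,q_N\}}\mathrm{KL}(P\|q)+C\,\frac{N+\log N\,\log(1/\delta)}n .$$

*Here $C$ is a universal constant.*

**Proof.** We may assume that the minimum in question is finite. Then $\bar q=\sum_jq_j$ is positive $P$-almost surely, and $\mathrm{KL}(P\|\bar q/N)<\infty$. On $\{\bar q>0\}$, give a mixture $q$ the loss $-\log(q/\bar q)\in[0,\infty]$. Its risk differs from $\mathrm{KL}(P\|q)$ by a finite constant that does not depend on $q$. This loss is $1$-exp-concave in the mixture weights. By Fatou's lemma, the risk attains its minimum on the simplex. Apply Theorem 3.1, and Theorem 4.1 with $d=N-1$. ∎

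For $n\ge N$ and $\delta\in(e^{-n},e^{-1})$, these two remainders are already the minimax orders in the well-specified case (Compton et al., 2026, Theorems 1 and 6, using the lower bounds of the works cited in Example 3.6). Misspecification therefore costs only a constant factor, and Theorem 4.1(a) is optimal up to a universal constant in this range.

## 5. The Central Condition Implies Stochastic Mixability

In the equivalence theorem of VGMRW, the difficult step leads from the central condition to the predictor condition. Their Theorem 4.17 assumes, among other things, a Polish outcome space, losses continuous in the outcome, a convex decision set, a convex and tight $\mathcal P$, and uniform integrability. It gives the predictor condition up to an arbitrarily small slack. We replace their minimax argument by the lemma of Knaster, Kuratowski and Mazurkiewicz (1929): closed subsets $Q_1,\dots,Q_k$ of the probability simplex in $\mathbb R^k$ have a common point if every $x$ in the simplex lies in some $Q_i$ with $x_i>0$.

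**Theorem 5.1.** *Let $\mathcal P$ be convex and let $\mathcal F_{\rm d}=\mathcal F$.*

*(a) Suppose the $\eta$-central condition holds. For every $\Pi$, every $\varepsilon>0$ and all $P_1,\dots,P_k\in\mathcal P$, some $f\in\mathcal F$ satisfies $\max_i\mathbf E_{P_i}[p_\Pi/p_f]\le1+\varepsilon$.*

*(b) Suppose that $\mathcal F$ is a metric space and that $\{f:\ell_f(z)\le c\}$ is compact for every $z$ and every $c<\infty$. Then the four conditions of Definition 2.1 (central, PPC, stochastic mixability and predictor) are equivalent, with the same $\eta$.*

The compactness in (b) is not implied by the assumptions of VGMRW, so the two sets of hypotheses are not nested. It holds for every lower semicontinuous loss on a compact model, and for squared loss on $\mathbb R$. Convexity of $\mathcal P$ cannot be dropped, by their Example 4.4.

**Proof.** (a) For a probability vector $w$ with positive entries, let $f_w$ be the element $f^*$ that the central condition provides for $P_w=\sum_iw_iP_i$. Write $p_w=p_{f_w}$, which is positive almost surely under every $P_i$.

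For two such vectors, let $\xi=p_{w'}/p_w$. The central condition at $P_w$ and at $P_{w'}$ gives

$$\mathbf E_{P_w}\xi\le1,\qquad\mathbf E_{P_w}\xi^{-1}\le\Bigl(\max_i\frac{w_i}{w'_i}\Bigr)\mathbf E_{P_{w'}}\xi^{-1}\le\max_i\frac{w_i}{w'_i}.$$

Hence $\mathbf E_{P_w}(\xi^{1/2}-\xi^{-1/2})^2\to0$ as $w'\to w$. So $p_{w'}\to p_w$ in probability under each $P_i$. By Fatou's lemma, $S_i(w):=\mathbf E_{P_i}[p_\Pi/p_w]$ is lower semicontinuous. The central condition also gives $\sum_iw_iS_i(w)\le1$.

For $x$ in the closed simplex, put $w_i(x)=(x_i+\varepsilon/k)/(1+\varepsilon)$. The sets $Q_i=\{x:S_i(w(x))\le1+\varepsilon\}$ are closed. Since $\sum_ix_iS_i(w(x))\le1+\varepsilon$, every $x$ lies in some $Q_i$ with $x_i>0$. The sets therefore have a common point $x$, and $f=f_{w(x)}$ proves (a).

(b) The losses are lower semicontinuous in $f$. Along a sequence with no convergent subsequence, they tend to infinity at every $z$. By Fatou's lemma, each $R(P,\cdot)$ thus has compact sublevel sets and attains its minimum. For the same reason, given $\Pi$, the sets

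$$F_{P,\varepsilon}=\{f:\mathbf E_P[p_\Pi/p_f]\le1+\varepsilon\},\qquad P\in\mathcal P,\ \varepsilon>0,$$

are closed, and they are compact when $P(p_\Pi>0)>0$.

Assume the central condition. If $P(p_\Pi>0)=0$ for all $P\in\mathcal P$, any $f$ serves as $\psi(\Pi)$. Otherwise, one of the sets $F_{P,\varepsilon}$ is compact, and by (a) every finite intersection of them is nonempty. So all of them have a common point, which serves as $\psi(\Pi)$. This proves the predictor condition.

The remaining implications are as in VGMRW. When $M(P,\Pi)<\infty$, the predictor condition and Jensen's inequality give $R(P,\psi(\Pi))\le M(P,\Pi)$, and otherwise this inequality is trivial. Stochastic mixability implies the PPC condition, because the minimal risk is attained and $\psi(\Pi)\in\mathcal F$. Fact 2.2 closes the cycle. ∎

**Corollary 5.2.** *Assume the hypotheses of Theorem 5.1(b) and the $\eta$-central condition. For every prior $\pi$ and $\delta\in(0,1)$, the proper estimator $\hat f=\psi(\hat\Pi)$ satisfies, for every $P\in\mathcal P$ and every comparator $\rho$, on an event of probability at least $1-\delta$,*

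$$R(P,\hat f)\le R(P,\rho)+\frac{(38\,\mathrm{KL}(\rho\|\pi)+22)\log(2/\delta)}{\eta n}.$$

**Proof.** Combine Theorem 5.1(b) with (4). ∎

No boundedness or witness condition appears here. The next example shows that something beyond the central condition is needed.

**Example 5.3 (Nonconvex $\mathcal P$).** Take $\mathcal P=\{P_1,P_2\}$ from Example 3.6 and $\mathcal F=\{1,2\}$. Let $\ell_f(z)=V$ if $z\notin\{0,f\}$, and $\ell_f(z)=0$ otherwise. Since $\ell_j=0$ almost surely under $P_j$, the central condition holds for every $\eta$. On the all-zero sample, a proper estimator chooses wrongly for one of the two distributions. Under that distribution, its excess risk is $V\log(1/\delta)/(2n)$ with probability greater than $\delta$.

## 6. Discussion and Open Problems

Under stochastic mixability, unbounded losses and misspecification leave the rate $1/n$ intact, even in probability. Their only cost is a logarithmic factor in the confidence term. That factor is $\log N$ for finite models and $\log(d+1)$ for stochastically exp-concave models, and it is unavoidable in both cases.

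Three questions remain. First, the estimator of Section 4 involves high-dimensional integrals and a centroid, and we do not know whether its rate can be attained in polynomial time. Second, all our estimators need $\eta$ as an input. Third, the proof of Theorem 5.1 uses the central condition without slack, so it does not address the question of VGMRW about the equivalence of the $v$-conditions for unbounded losses.

## Appendix A. Additional Proofs

**Lemma A.1.**

*(a) For $p,a,q>0$, we have $2\log\frac{2p}{a+q}\le G_{1/2}(p/q)+\phi(p/a)$.*

*(b) Let $\Phi(x)=4\log\frac{1+e^{x/2}}2$, $b\ge0$ and $\lambda=1/(8+2b)$. For $x\le b$, we have $e^{-\lambda\Phi(x)}\le1-\lambda x$.*

*(c) For $s,t\ge0$, reading $0/0$ as $1$, we have $\frac{s+3t}{3s+t}\le1+\frac12(t-s)+3(1-s)^2$.*

*(d) For $s>0$ and $t\ge0$, we have $\phi(s^2/t^2)\le2(s-t)+16(1-s)^2+17(1-t)^2$.*

**Proof.** (a) By scaling, take $p=1$ and $a=s^2$ with $s>0$. The Cauchy–Schwarz inequality gives $(a+q)(1+1/q)\ge(1+s)^2$. Hence

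$$2\log\frac2{a+q}-G_{1/2}(1/q)\le4\log\frac2{1+s}\le4\,\frac{1-s}{1+s}\le4\,\frac{1-s^2}{1+3s^2}=\phi(1/a).$$

After clearing denominators, the last inequality reads $2s(1-s)^2\ge0$.

(b) For $y\ge0$, we have $\log\cosh y\ge y^2/(2+y)$. Indeed, both sides vanish at zero, their derivatives are $1-2/(e^{2y}+1)$ and $1-4/(2+y)^2$, and $2(e^{2y}+1)\ge(2+y)^2$. For $x\le b$ we have $8+|x|\le1/\lambda-x$, so

$$\Phi(x)=x+4\log\cosh\frac x4\ge x+\frac{x^2}{8+|x|}\ge x+\frac{x^2}{1/\lambda-x}=\frac x{1-\lambda x}.$$

Conclude with $\frac{\lambda x}{1-\lambda x}\ge-\log(1-\lambda x)$.

(c) The case $s=t=0$ is clear. Otherwise put $w=(t-s)/(3s+t)\le1$. The left side equals $1+2w$, and

$$2w-\tfrac12(t-s)=2w(1-s)-\tfrac12w^2(3s+t).$$

If $3s+t\ge1$, this is at most $2w(1-s)-w^2/2\le2(1-s)^2$. If $3s+t<1$, then $1-s>2/3$, and it is at most $2(1-s)\le3(1-s)^2$.

(d) Suppose $t\ge1/2$ and put $v=(s-t)/t$. From $\phi(x)\le x-1$,

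$$\phi(s^2/t^2)\le2v+v^2=2(s-t)+2v(1-t)+v^2\le2(s-t)+(1-t)^2+2v^2 .$$

The claim follows because $v^2\le4(s-t)^2\le8(1-s)^2+8(1-t)^2$. If $t<1/2$, then $17(1-t)^2-2t\ge13/4$, while always $2s+16(1-s)^2\ge31/16$. The right side of (d) then exceeds $4\ge\phi(s^2/t^2)$. ∎
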